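# Policy Iteration for Inverse Mean Field Games on Arbitrary Time Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Soedjak and Tong introduced a policy iteration method that recovers the obstacle function of a mean-field game (MFG) from observations of the value function. They proved convergence for short time horizons, a quadratic Hamiltonian and the data $\partial_tu(\cdot,T)$. We prove linear convergence for every horizon $T$ and every convex Hamiltonian with Lipschitz gradient. The condition is that $\min\{T,1\}$ times the Lipschitz constant of the interaction cost lies below a threshold independent of $T$. The initial policy is arbitrary once the interaction cost is frozen at large densities, which does not change the solution. The condition is sharp up to a constant factor: for every $T$ we construct a strictly monotone game in which the iterates do not converge. For the data $u(\cdot,0)$, we prove that the method is well defined and converges on both short and long horizons, under a condition of the same form.

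## 1 Introduction

Mean-field games describe the Nash equilibria of large populations by a backward Hamilton–Jacobi–Bellman (HJB) equation coupled to a forward Fokker–Planck (FP) equation [12]. One part of the running cost, the obstacle function $b(x)$, represents the environment and is often unknown. The inverse problem studied here is to recover $b$ from one snapshot of the value function $u$ or of its time derivative.

Ren, Soedjak and Tong [17] proposed to solve this problem by policy iteration. Each iteration consists of a linear FP equation, a linear inverse source problem and a pointwise update. Their Theorems 4.1 and 4.2 give uniform convergence at a linear rate when $T$ is small, the Hamiltonian is quadratic and the data are $\partial_tu(\cdot,T)$.

Their experiments go further: they reach $T=100$ and also use the data $u(\cdot,0)$. They leave a theory for large $T$ open, and they point out that for $u(\cdot,0)$ even the solvability of the linear subproblem is unclear. The recent paper [20] still quotes the short-time theorem as the available guarantee, and we know of no later improvement.

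The main *contributions* of this paper are the following, where $\Lambda$ is the Lipschitz constant of the interaction cost on a bounded range of densities.

1. For $\partial_tu(\cdot,T)$ data, we replace the smallness of $T$ by the condition $\Lambda\min\{T,1\}\le\kappa_*$, with $\kappa_*$ independent of $T$. We obtain existence, uniqueness, Lipschitz stability and convergence with asymptotic factor $O(\Lambda\min\{T,1\})$. No bound is imposed on the policies (Theorems 4.1 and 4.2).
2. For $u(\cdot,0)$ data, we prove unique solvability of every linear subproblem and linear convergence, on short and on long horizons (Theorem 4.3). For both types of data and any fixed interaction cost, sufficiently large diffusion gives convergence on all horizons (Corollary 4.4).
3. We show that, for each $T$, the condition in item 1 can be weakened by at most a constant factor (Theorem 5.1). In particular, the theorem of [17] becomes false if its short-time assumption is simply deleted.

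## 2 Preliminaries

### 2.1 Mean field games and their inverse problems

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $Q=\mathbb T^d\times[0,T]$ and $\varepsilon>0$. The model is

$$
\begin{cases}
-\partial_tu-\varepsilon\Delta u+H(\nabla u)=b(x)+F(m)&\text{in }Q,\\
\partial_tm-\varepsilon\Delta m-\operatorname{div}(mH_p(\nabla u))=0&\text{in }Q,\\
u(\cdot,T)=u_T,\quad m(\cdot,0)=m_0.
\end{cases}\tag{2.1}
$$

The functions $H,F,u_T,m_0$ are known. We seek $b$ such that $\mathcal Gu=g$, where $\mathcal Gu$ is either $\partial_tu(\cdot,T)$ or $u(\cdot,0)$. Adding constants to $H$ or $F$ only shifts $b$, so we assume $H(0)=F(0)=0$.

A *solution* consists of $b\in L^\infty(\mathbb T^d)$, a function $u\in\mathcal W:=\bigcap_{r<\infty}W^{2,1}_r(Q)$, and a bounded weak solution $m$ of the FP equation. Then $\nabla u$ is continuous on $Q$, and $m$ is continuous for $t>0$.

We read $\partial_tu(\cdot,T)$ as the distributional limit of backward difference quotients. Averaging the HJB equation over $[T-h,T]$ and letting $h\to0$ shows that $\partial_tu(\cdot,T)=g$ is equivalent to

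$$
b=b_0-F(m(\cdot,T)),\qquad b_0:=-g-\varepsilon\Delta u_T+H(\nabla u_T).\tag{2.2}
$$

Identifiability for other inverse MFG problems is studied, for example, in [14]. Other reconstruction methods include PDE-constrained optimization [6, 18] and the equilibrium correction iteration [19]. A mesh-free implementation of the method of [17] is developed in [20].

### 2.2 Policy iteration for solving MFGs

Cacace, Camilli and Goffi [2] introduced policy iteration for the forward problem, with policies confined to a ball. Laurière, Song and Tang [13] proved a linear rate on short horizons, and the proof in [17] is based on theirs. Camilli and Tang [3] proved an eventual linear rate for the forward problem on a fixed horizon, with confined policies and a small coupling. They split the error into a quadratic Newton term and a linear coupling term. We use the same splitting in (4.7).

For a single HJB equation, convergence rates are proved in [7, 10, 15], and stability under perturbations in [10]. We need a stability statement that is uniform in $T$ and allows unbounded policies, and we prove it in Appendix B. Linear estimates that are uniform in $T$ are a standard tool in the long-time theory of MFGs; see [4].

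## 3 Policy iteration for the inverse MFG problem

Let $L$ be the Legendre transform of $H$, and write

$$
\mathcal L_q=-\partial_t-\varepsilon\Delta+q\cdot\nabla .
$$

We represent policies as $q^{(k)}=H_p(p^{(k)})$. For $H(p)=\frac12|p|^2$ this means $q^{(k)}=p^{(k)}$. Starting from $p^{(0)}$, the method of [17] repeats three steps.

**(i)** Solve $\partial_tm^{(k)}-\varepsilon\Delta m^{(k)}-\operatorname{div}(m^{(k)}q^{(k)})=0$ with $m^{(k)}(\cdot,0)=m_0$.

**(ii)** Find $b^{(k)}(x)$ and $u^{(k)}$ such that

$$
\mathcal L_{q^{(k)}}u^{(k)}=L(q^{(k)})+b^{(k)}+F(m^{(k)}),\qquad u^{(k)}(\cdot,T)=u_T,\qquad \mathcal Gu^{(k)}=g .
$$

**(iii)** Set $p^{(k+1)}=\nabla u^{(k)}$ and $q^{(k+1)}=H_p(p^{(k+1)})$.

For $\partial_tu(\cdot,T)$ data and $k\ge1$, step (ii) has the explicit solution

$$
b^{(k)}=b_0-F(m^{(k)}(\cdot,T)).\tag{3.1}
$$

We use (3.1) for $k=0$ as well. This is one of the two conventions allowed in [17]. The other is discussed after Theorem 4.1.

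## 4 Convergence of the policy iteration method for inverse MFG problems

### 4.1 Notations

We write $\|\cdot\|$ for the supremum norm, $\operatorname{osc}=\sup-\inf$, and $z(t)=z(\cdot,t)$. The space $C^{1,0}(Q)$ consists of continuous functions with continuous spatial gradient. The symbol $[h]_\alpha$ denotes the supremum over $t$ of the $\alpha$-Hölder seminorm of $h(t)$. Set

$$
\tau=\min\{\sqrt T,1\},\qquad \|p\|_\tau=\tau\|p\|,\qquad \Lambda(M)=\operatorname{Lip}(F;[0,M]),\qquad \kappa(M)=\tau^2\Lambda(M).
$$

We denote by $m[p]$ the solution of step (i) for the policy $H_p(p)$.

Let $D(q,p')=H(p')-q\cdot p'+L(q)$. If $H$ is convex and $H_p$ is $\Theta$-Lipschitz, then

$$
0\le D(H_p(p),p')\le\tfrac\Theta2|p-p'|^2,\tag{4.1}
$$

$$
|D(H_p(p_1),p')-D(H_p(p_2),p')|\le\Theta|p_1-p_2|\max_i|p_i-p'|.\tag{4.2}
$$

The quantity in (4.1) is the Taylor remainder of $H$ at $p$. For (4.2), put $q_i=H_p(p_i)$. Since $p_i\in\partial L(q_i)$, the difference lies between $(p_2-p')\cdot(q_1-q_2)$ and $(p_1-p')\cdot(q_1-q_2)$.

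Finally, if $u_1,u_2$ solve the HJB equation with right-hand sides $f_1,f_2$, then

$$
\mathcal L_{\tilde q}(u_1-u_2)=f_1-f_2,\qquad \tilde q=\int_0^1H_p\big(s\nabla u_1+(1-s)\nabla u_2\big)\,ds.\tag{4.3}
$$

### 4.2 Uniform convergence theorem

In this subsection and the next, $\mathcal Gu=\partial_tu(\cdot,T)$. We assume:

- **(A-i)** $u_T\in W^2_\infty(\mathbb T^d)$, and $m_0$ is a bounded probability density.
- **(A-ii)** $F:[0,\infty)\to\mathbb R$ is locally Lipschitz.
- **(A-iii)** $g\in L^\infty(\mathbb T^d)$.
- **(A-iv)** $H$ is convex, $H_p$ is Lipschitz with constant $\Theta>0$, and $p^{(0)}\in L^\infty(Q;\mathbb R^d)$.

A *data constant* is a positive number that depends only on $d,\varepsilon,\Theta$ and on upper bounds for $|H_p(0)|$, $\|u_T\|_{W^2_\infty}$, $\|m_0\|$ and $\|g\|$. It does not depend on $T$, $F$ or $p^{(0)}$.

Let $v$ solve the uncoupled equation

$$
-\partial_tv-\varepsilon\Delta v+H(\nabla v)=b_0,\qquad v(T)=u_T.\tag{4.4}
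$$

By Lemma A.2, $\|\nabla v\|\le R_0$ for a data constant $R_0$. The *regret* of the initial policy is $\operatorname{Reg}(p^{(0)})=\|w-v\|$, where $\mathcal L_{q^{(0)}}w=L(q^{(0)})+b_0$ and $w(T)=u_T$. Since $\mathcal L_{q^{(0)}}(w-v)=D(q^{(0)},\nabla v)$, comparison gives

$$
\operatorname{Reg}(p^{(0)})\le\frac\Theta2\int_0^T\|p^{(0)}(t)-\nabla v(t)\|^2\,dt.\tag{4.5}
$$

**Theorem 4.1.** *Assume (A-i)–(A-iv). There are data constants $M,\kappa_*,\delta$ such that the following holds for every $T>0$ and every $F$ with*

$$
\kappa(M)=\min\{T,1\}\operatorname{Lip}(F;[0,M])\le\kappa_* .
$$

*The inverse problem has exactly one solution $(b^*,u^*,m^*)$ with $m^*\le M$. The solutions for two data $g_1,g_2$ obeying the given bound satisfy $\|b_1^*-b_2^*\|\le2\|g_1-g_2\|$. Moreover, $\|b^{(k)}-b^*\|\to0$ in each of the following cases.*

- ***(a)*** *$p^{(0)}$ is arbitrary, and $\min\{T,1\}\operatorname{osc}_{[0,\infty)}F\le\kappa_*M$.*
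- ***(b)*** *$\|p^{(0)}-\nabla v\|_\tau\le\delta$.*
- ***(c)*** *$\|p^{(0)}\|_\tau+\operatorname{Reg}(p^{(0)})\le\rho$ and $\kappa(M_\rho)\le\kappa_\rho$. Here $\rho>0$ is arbitrary, and $M_\rho\ge M$ and $\kappa_\rho>0$ depend only on $\rho$ and on the quantities that determine data constants.*

*Remark (arbitrary initial policies).* If $\kappa(M)\le\kappa_*$, then the cost $F(\min\{m,M\})$ satisfies (a) and has the same solution $b^*$. With this cutoff, the method therefore converges from every initial policy on every horizon. The proof shows that the cutoff is inactive after finitely many iterations.

*Remark (no cutoff).* By (4.5), case (c) covers any given $T$ and $p^{(0)}$ for sufficiently weak coupling, even when $F$ is unbounded. Its threshold depends on $T$ only through the bound $\rho$.

*Remark (the short-time theorem).* For fixed $F$, fixed data and a fixed bound on $p^{(0)}$, case (b) holds for all small $T$. This recovers [17, Theorem 4.1], without positivity or smoothness of $m_0$.

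The other convention in [17] subtracts $D(q^{(0)}(T),\nabla u_T)$ from $b^{(0)}$. One then applies the theorem starting from $p^{(1)}$. Case (a) is unaffected. For small $T$, Lemma A.1 gives $\|p^{(1)}-\nabla v\|_\tau=O(T)$, so (b) again holds.

**Proof of Theorem 4.1.** Below, $C$ denotes data constants, and $C_R$ may also depend on $R$. For bounded $p$, put $q=H_p(p)$ and $m=m[p]$. Define $\mathcal Tp=\nabla u$, where

$$
\mathcal L_qu=L(q)+b_0+F(m)-F(m(T)),\qquad u(T)=u_T .
$$

Then $p^{(k+1)}=\mathcal Tp^{(k)}$. By (2.2), the fixed points of $\mathcal T$ correspond to the solutions of the inverse problem. Let $\mathcal T_0$ be the same map with $F=0$, so that $\mathcal T_0\nabla v=\nabla v$.

Steps 1 and 2 show that $\mathcal T$ contracts a ball whose radius is independent of $T$. Step 3 proves uniqueness. Step 4 shows that the iterates reach the ball.

*Step 1: Estimates for $\mathcal T$.* Let $\|p_1\|_\tau,\|p_2\|_\tau\le R$, and write $q_i,m_i,u_i$ for the associated functions. The difference $m_1-m_2$ solves the FP equation with policy $q_1$, zero initial value and source $\operatorname{div}(m_2(q_1-q_2))$. Lemma A.1(ii) therefore gives a number $\bar M(R)\ge1$, independent of $T$, such that

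$$
0\le m_i\le\bar M(R),\qquad \|m_1-m_2\|\le C_R\|p_1-p_2\|_\tau.\tag{4.6}
$$

With $f_i=F(m_i)-F(m_i(T))$, subtraction gives

$$
\mathcal L_{q_1}(u_1-u_2)=D(q_1,\nabla u_2)-D(q_2,\nabla u_2)+f_1-f_2 .
$$

Put $\kappa=\kappa(\bar M(R))$. By Lemma A.1(i), (4.2) and (4.6),

$$
\|\mathcal Tp_1-\mathcal Tp_2\|_\tau\le C_R\Big(\max_i\|p_i-\mathcal Tp_2\|_\tau+\kappa\Big)\|p_1-p_2\|_\tau.\tag{4.7}
$$

The same lemma, applied to the sources $f_1$ and $D(q_1,\nabla v)$, gives

$$
\|\mathcal Tp_1-\mathcal T_0p_1\|_\tau\le C_R\kappa,\qquad \|\mathcal T_0p_1\|_\tau\le C_R.\tag{4.8}
$$

*Step 2: $\mathcal T$ contracts a ball.* Suppose that (4.7) holds on $\mathbb B=\{p:\|p-\bar p\|_\tau\le\delta\}$, and that

$$
\|\mathcal T\bar p-\bar p\|_\tau\le\delta/2,\qquad C_R(2\delta+\kappa)\le1/2.\tag{4.9}
$$

Taking $p_2=\bar p$ in (4.7) gives $\|\mathcal Tp-\mathcal T\bar p\|_\tau\le\delta/2$ on $\mathbb B$. Hence $\mathcal T\mathbb B\subset\mathbb B$. The maximum in (4.7) is then at most $2\delta$ for all $p_1,p_2\in\mathbb B$, so $\mathcal T$ is a $\frac12$-contraction of $\mathbb B$.

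Take $\bar p=\nabla v$, $R=R_0+1$ and $M=\bar M(R)$. By (4.8), condition (4.9) holds if we choose first $\delta\le1$ and then $\kappa_*$ small. We obtain a fixed point $p^*\in\mathbb B$, and hence a solution with $m^*\le M$. By (3.1) and (4.6),

$$
\|b^{(k)}-b^*\|\le C\Lambda(M)\|p^{(k)}-p^*\|_\tau\qquad\text{whenever }p^{(k)}\in\mathbb B.\tag{4.10}
$$

Thus $b^{(k)}\to b^*$ as soon as one iterate lies in $\mathbb B$. This proves case (b).

*Step 3: Uniqueness and stability.* Let $(b_i,u_i,m_i)$ be solutions with data $g_i$ and with $m_i\le M$. We may assume $\kappa_*M\le1$. Then (2.2) and Lemma A.2 give $\|\nabla u_i\|_\tau\le C$. By (4.6), (4.3) and Lemma A.1(i),

$$
\|m_1-m_2\|\le C\|\nabla(u_1-u_2)\|_\tau\le C\tau^2\|g_1-g_2\|+C\kappa(M)\|m_1-m_2\| .
$$

For small $\kappa_*$ the last term is absorbed. Then (2.2) yields

$$
\|b_1-b_2\|\le(1+C\kappa(M))\|g_1-g_2\|\le2\|g_1-g_2\| .
$$

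If $g_1=g_2$, the two solutions coincide.

*Step 4: The iterates reach $\mathbb B$.* In case (a), the iteration is that of Lemma B.1 with $f_k=F(m^{(k)})-F(m^{(k)}(T))$. We have $\tau^2\|f_k\|\le\eta:=\kappa_*M$. Decrease $\kappa_*$ so that $\eta\le\eta_0$ and $2C_1\eta<\delta$. Lemma B.1(i) then gives $p^{(k)}\in\mathbb B$ for large $k$.

In case (c), let $\bar p^{(k)}=\mathcal T_0^kp^{(0)}$. Lemma B.1(ii) gives $K$ and $R$, depending only on $\rho$ and the data bounds, such that

$$
\sup_k\|\bar p^{(k)}\|_\tau\le R-1,\qquad \|\bar p^{(K)}-\nabla v\|_\tau\le\delta/2 .
$$

Set $M_\rho=\max\{M,\bar M(R)\}$ and $d_k=\|p^{(k)}-\bar p^{(k)}\|_\tau$. By (4.8), and by (4.7) for $\mathcal T_0$,

$$
d_{k+1}\le C_R\big(d_k+\kappa(M_\rho)\big)\qquad\text{as long as }d_k\le1 .
$$

Since $d_0=0$, a sufficiently small $\kappa_\rho$ ensures $d_k\le\delta/2$ for all $k\le K$. Hence $p^{(K)}\in\mathbb B$. ∎

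### 4.3 Linear rate of convergence

**Theorem 4.2.** *There is a data constant $C$ such that, in all three cases of Theorem 4.1,*

$$
\limsup_{k\to\infty}\|b^{(k)}-b^*\|^{1/k}\le C\kappa(M)\le\tfrac12.\tag{4.11}
$$

*In case (b), $\|b^{(k)}-b^*\|\le C'\Lambda(M)2^{-k}$ for all $k\ge0$, with a data constant $C'$. In case (c), the same bound holds with $M_\rho$ in place of $M$ and with $C'$ depending also on $\rho$.*

*Remark.* For small $T$ the factor in (4.11) is $O(T)$. The factor obtained in [17] is $O(T^{1/r}+T^{1/2-(d+2)/(2r)})$ with $r>d+2$.

**Proof.** Let $E_k=\|p^{(k)}-p^*\|_\tau$. Once $p^{(k)}\in\mathbb B$, inequality (4.7) with $p_2=p^*$ reads

$$
E_{k+1}\le C(E_k+\kappa(M))E_k .
$$

Since $E_k\to0$, this and (4.10) give (4.11). In case (b), $E_k\le2\delta\,2^{-k}$. In case (c), the same decay starts at the index $K$, and the earlier iterates are controlled by (3.1) and (4.6). ∎

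### 4.4 Convergence with $u(\cdot,0)$ data

Now let $\mathcal Gu=u(\cdot,0)$. Step (ii) becomes an inverse source problem with final overdetermination and a time-dependent drift, so its solvability is part of the claim.

**Theorem 4.3.** *Assume (A-i), (A-ii) and (A-iv). For some $\alpha\in(0,1)$, let $g,u_T\in C^{2+\alpha}(\mathbb T^d)$ and $m_0\in C^\alpha(\mathbb T^d)$, and let $p^{(0)}\in C^\alpha(\mathbb T^d;\mathbb R^d)$ be independent of time. Fix*

$$
N\ge|H_p(0)|+\|p^{(0)}\|+\|\nabla g\|_{C^1}+\|\nabla u_T\|_{C^1}.
$$

*Consider the following two regimes, with suitable positive constants.*

- ***(S)*** *$\tau N\le c$. The constants $c,M,\kappa_*,C$ depend only on $d,\varepsilon,\Theta,\|m_0\|$.*
- ***(L)*** *$T\ge T_1$. The constants $T_1,M,\kappa_*,C$ depend only on $d,\varepsilon,\Theta,\|m_0\|,N$.*

*In either regime, if $\kappa(M)\le\kappa_*$, then step (ii) has exactly one solution $b^{(k)}\in L^\infty(\mathbb T^d)$ for every $k$. The sequence $b^{(k)}$ converges uniformly to a solution $b^*$ of the inverse problem, at the rate (4.11). Every solution with $\operatorname{osc}b\le N$ and $m\le M$ satisfies $b=b^*$.*

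*Remark.* Regime (S) includes all sufficiently small $T$, for any fixed $F$ and data. Regime (L) requires no smallness of $g$, $u_T$ or $p^{(0)}$. Neither regime uses a cutoff.

**Proof.** At first we allow $b$ to be a distribution, as in Appendix C. Let $\ell=(1-t/T)g+(t/T)u_T$, and write $u=\ell+z$. Step (ii) becomes

$$
\mathcal L_qz=\beta+\big[\varepsilon\Delta\ell-q\cdot\nabla\ell+L(q)+F(m[p])\big],\qquad z(0)=z(T)=0,\tag{4.12}
$$

where $\beta=b+\partial_t\ell$ is independent of time.

If $q=H_p(p)$ satisfies one of the hypotheses of Lemma C.2, then (4.12) is uniquely solvable, and we put $\mathcal Tp=\nabla u$. For two such policies, $u_1-u_2$ vanishes at $t=0$ and $t=T$, and

$$
\mathcal L_{q_1}(u_1-u_2)=(b_1-b_2)+D(q_1,\nabla u_2)-D(q_2,\nabla u_2)+F(m_1)-F(m_2).
$$

Lemma C.2, (4.2) and (4.6) show that (4.7) holds again. The criterion (4.9) is therefore available.

*Step 1: Regime (S).* Take $\bar p=0$. For small $c$ and $\delta$, every $p\in\mathbb B$ satisfies $\tau\|H_p(p)\|\le c_0$, so Lemma C.2(i) applies. Let $M$ bound the corresponding densities. At $p=0$, equation (4.12) gives

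$$
\|\mathcal T0\|_\tau\le\tau N+C\tau^2\big(N+N^2+\Lambda(M)M\big).
$$

We fix $\delta$ and then decrease $c$ and $\kappa_*$. Then (4.9) holds and $p^{(0)}\in\mathbb B$.

*Step 2: A comparison sequence for regime (L).* Assume $T\ge1$. Put $b_\infty=-\varepsilon\Delta g+H(\nabla g)$, and let $v$ now solve (4.4) with $b_\infty$ in place of $b_0$. The function $g$ is a stationary solution of the same differential equation.

Define $\bar p^{(0)}=p^{(0)}$, $\bar q^{(k)}=H_p(\bar p^{(k)})$ and $\bar p^{(k+1)}=\nabla w^{(k)}$, where

$$
\mathcal L_{\bar q^{(k)}}w^{(k)}=L(\bar q^{(k)})+\bar b_k,\qquad w^{(k)}(T)=u_T .
$$

Here $\bar b_0=b_\infty-D(q^{(0)},\nabla g)$ and $\bar b_k=b_\infty$ for $k\ge1$. All the $\bar b_k$ are independent of time. Direct substitution gives

$$
\mathcal L_{\bar q^{(0)}}(w^{(0)}-g)=0,\qquad \mathcal L_{\bar q^{(k)}}(w^{(k)}-g)=D(\bar q^{(k)},\nabla g)\quad(k\ge1).
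$$

By (4.1), the last source is at most $\frac\Theta2|\nabla(w^{(k-1)}-g)|^2$. We apply Lemma A.1(i) inductively to $w^{(k)}-g$. We also apply it to $v-g$, using (4.3) and Lemma A.2. The result is

$$
\|\nabla v(t)-\nabla g\|\le Ce^{-\gamma(T-t)},\qquad \|\nabla w^{(k)}(t)-\nabla g\|\le C_ke^{-\gamma_k(T-t)},\tag{4.13}
$$

with positive constants independent of $T$.

By (4.5) and (4.13), the regret of $\bar p^{(1)}$ for the obstacle $b_\infty$ is bounded independently of $T$. Lemma B.1(ii) now shows that the sequence $\bar p^{(k)}$ is bounded and converges to $\nabla v$, both uniformly in $T$.

*Step 3: Regime (L).* Let $\mathbb B$ have center $\nabla v$. By (4.13), if $\delta$ is small and $T$ is large, then Lemma C.2(ii) applies to all $p\in\mathbb B$ with $\bar q=H_p(\nabla g)$. Fix such a $\delta\le1$ with $2C_R\delta\le1/4$.

Next fix $K$ such that $\|\bar p^{(K)}-\nabla v\|\le\delta/2$. Fix $M$, independent of $T$, that bounds $m[p]$ for all $p$ within distance $1$ of $\nabla v$ or of some $\bar p^{(k)}$. We write $o(1)$ for quantities that tend to zero, uniformly under the given bounds, as $T\to\infty$ and $\kappa(M)\to0$.

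We claim that, for $k\le K$, the iterate $p^{(k)}$ is defined and $\|p^{(k)}-\bar p^{(k)}\|=o(1)$. This is clear for $k=0$. Suppose it holds for some $k<K$. Then Lemma C.2(ii) applies to $q^{(k)}$. If $k=0$ we take $\bar q=q^{(0)}$. If $k\ge1$ we take $\bar q=H_p(\nabla g)$ and use (4.13).

Thus $u^{(k)}$ exists, and $z=u^{(k)}-w^{(k)}$ solves

$$
\mathcal L_{q^{(k)}}z=(b^{(k)}-\bar b_k)+F(m^{(k)})+D(q^{(k)},\nabla w^{(k)})-D(\bar q^{(k)},\nabla w^{(k)}),
$$

with $z(T)=0$ and $z(0)=g-w^{(k)}(0)$. Lemma C.2(ii), (4.2) and (4.13) give $\|\nabla z\|=o(1)$. This proves the claim, and hence $p^{(K)}\in\mathbb B$.

The same computation with $(\nabla v,v)$ in place of $(\bar p^{(k)},w^{(k)})$ gives $\|\mathcal T\nabla v-\nabla v\|=o(1)$. So (4.9) holds for large $T_1$ and small $\kappa_*$.

*Step 4: Convergence of the obstacles.* In both regimes, $p^{(k)}$ converges to a fixed point $p^*=\nabla u^*$. As in Theorem 4.2, $\|p^{(k)}-p^*\|=O(\Gamma^k)$ for every $\Gamma\in(C\kappa(M),1)$. In the rest of this step, constants may depend on $T$, $F$, $\Gamma$ and the Hölder norms of the data, but not on $k$.

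We have

$$
\mathcal L_0(u^{(k)}-\ell)=(b^{(k)}+\partial_t\ell)+h^{(k)},\qquad h^{(k)}=\varepsilon\Delta\ell-q^{(k)}\cdot\nabla u^{(k)}+L(q^{(k)})+F(m^{(k)}).
$$

The function $L(H_p(p))=p\cdot H_p(p)-H(p)$ is locally Lipschitz in $p$. Hence $\|h^{(k)}-h^*\|=O(\Gamma^k)$, where $h^*$ is formed from the fixed point.

Lemma C.1 bounds $[\nabla u^{(k)}]_\alpha$ uniformly in $k$. Duhamel's formula for the FP equation and the second bound in (A.1) do the same for $[m^{(k)}]_\alpha$. So $[h^{(k)}]_\alpha$ and $[h^*]_\alpha$ are uniformly bounded.

By (C.2), $b^{(k)}$ and $b^*$ are bounded functions, and therefore $u^{(k)},u^*\in\mathcal W$. Applying (C.2) to $h^{(k)}-h^*$ with $\sigma=\Gamma^{2k/\alpha}$ gives

$$
\|b^{(k)}-b^*\|=O\big((k+1)\Gamma^k\big).
$$

This proves (4.11).

*Step 5: Identification of the limit.* Let $(b,u,m)$ be a solution with $\operatorname{osc}b\le N$ and $m\le M$. It suffices to show $\nabla u\in\mathbb B$, because $\mathcal T$ has only one fixed point there. Lemma A.2 gives

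$$
\|\nabla u\|_\tau\le C\big(\tau N+\kappa(M)M\big).
$$

In regime (S), this is at most $\delta$ after decreasing $c$ and $\kappa_*$.

In regime (L), it bounds $\nabla u$ independently of $T$. Apply (4.3) and Lemma A.1(i) to $u(t+s)-u(t)$ on $[0,T-s]$, and evaluate at $t=0$. This gives

$$
\|\nabla u(s)-\nabla g\|\le C\big(e^{-\gamma(T-s)}+\kappa(M)M\big).
$$

Together with (4.13), this shows that the drift $\tilde q$ in (4.3) for the pair $u,v$ satisfies Lemma C.2(ii), once $T_1$ is large and $\kappa_*$ is small. We have $\mathcal L_{\tilde q}(u-v)=(b-b_\infty)+F(m)$, with $(u-v)(0)=g-v(0)$ and $(u-v)(T)=0$. Hence $\|\nabla u-\nabla v\|=o(1)$, and $\nabla u\in\mathbb B$. ∎

**Corollary 4.4.** *Fix $H,F,u_T,m_0,g$ and a bound for $\|p^{(0)}\|$, under the regularity assumptions of Theorem 4.1 or of Theorem 4.3. There are $\varepsilon_0$ and $C$ such that, for all $\varepsilon\ge\varepsilon_0$ and all $T>0$, the corresponding iteration converges without any cutoff, and*

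$$
\limsup_{k\to\infty}\|b^{(k)}-b^*\|^{1/k}\le C\min\{T/\varepsilon,\ \varepsilon^{-2}\}.
$$

**Proof.** Substitute $\tilde u(x,s)=\varepsilon^{-1}u(x,s/\varepsilon)$ and $\tilde m(x,s)=m(x,s/\varepsilon)$. The problem and the iteration keep their form, with diffusion $1$, horizon $\varepsilon T$, cost $F/\varepsilon^2$ and Hamiltonian $\tilde H(p)=H(\varepsilon p)/\varepsilon^2$. The constant $\Theta$ is unchanged.

The rescaled $u_T$, $g$, $p^{(0)}$ and $H_p(0)$ are $O(1/\varepsilon)$. For terminal data, so is the rescaled $b_0$, and hence so is $\nabla v$ by Lemma A.2. For large $\varepsilon$, Theorem 4.1(b) with Theorem 4.2, or Theorem 4.3(S), therefore applies on every horizon. The rescaled value of $\kappa(M)$ is $\Lambda(M)\varepsilon^{-2}\min\{\varepsilon T,1\}$. ∎

## 5 A monotone example without convergence

We return to $\partial_tu(\cdot,T)$ data and take

$$
H(p)=\tfrac12|p|^2,\qquad u_T=0,\qquad m_0=1,\qquad g=0,\qquad F(m)=\Lambda m,\quad\Lambda>0 .
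$$

These data satisfy the assumptions of [17], and $(b,u,m)=(-\Lambda,0,1)$ solves the inverse problem.

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. For all $T,\varepsilon,\delta>0$ there exist*

$$
0<\Lambda\le C_0\max\{\varepsilon^2,\varepsilon/T\}
$$

*and $q^{(0)}\in C^{1,0}(Q;\mathbb R^d)$ with $\|q^{(0)}\|\le\delta$ such that $b^{(k)}$ does not converge, even in the sense of distributions. If $\varepsilon T\ge C_0$, one can arrange $|\Lambda-4\pi^2\varepsilon^2|\le2T^{-2}$.*

*Remark.* Here $\Lambda\min\{T,1\}\le C_0\max\{\varepsilon^2,\varepsilon\}$. For fixed $\varepsilon$, the coupling condition of Theorem 4.1 is therefore sharp up to a constant factor, uniformly in $T$. For small $\delta$ the densities in the example stay close to $1$, so $F$ may also be replaced by a bounded, strictly increasing function.

**Proof.** We construct a policy that each iteration translates by a fixed amount. The argument follows the implicit-function approach to Hopf bifurcation [5], with spatial translation in place of the time shift.

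All functions depend only on $(x_1,t)$ and have period $1/n$ in $x_1$. Policies point in the $x_1$ direction. Put $\xi=2\pi n$ and $a=\varepsilon\xi^2$.

*Step 1: A characteristic equation.* For $\sigma\in\mathbb C$, let $\mu_\sigma(t)$ solve

$$
\mu''-a^2\mu=\sigma\xi^2(\mu-1),\qquad \mu(T)=1,\quad\mu'(T)=-a.\tag{5.1}
$$

With $\omega^2=a^2+\sigma\xi^2$, we find

$$
\mu_\sigma(0)=1+\frac{a^2}{\omega^2}(\cosh\omega T-1)+\frac a\omega\sinh\omega T .
$$

Put $s=aT$ and $\omega T=2\pi i+\zeta/s$. As $s\to\infty$,

$$
(\omega T)^2\mu_\sigma(0)\longrightarrow\tfrac12\zeta^2+2\pi i\zeta-4\pi^2
$$

locally uniformly in $\zeta$. The limit has the simple zeros $\zeta=-2\pi i\pm2\pi$. By Hurwitz's theorem, there is an absolute constant $s_0\ge8$ such that, for $s\ge s_0$, the function $\sigma\mapsto\mu_\sigma(0)$ has a simple zero $\sigma_0$ with $|\omega T-2\pi i|\le1$.

At this zero, $|\omega|^2\le54/T^2<a^2$. Consequently

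$$
\operatorname{Re}\sigma_0<0,\qquad |\sigma_0|<2\varepsilon^2\xi^2,\qquad \big||\sigma_0|-\varepsilon^2\xi^2\big|\le54/(\xi T)^2.\tag{5.2}
$$

Let $n\ge1$ be the smallest integer for which $s\ge s_0$. Then $\xi^2\le\max\{4\pi^2,\,4s_0/(\varepsilon T)\}$.

*Step 2: The linearized iteration.* Let $X$ be the Banach algebra of real functions $p=\sum_jp_j(t)e^{ij\xi x_1}$ with norm $\sum_j\|p_j\|_{C[0,T]}$. Let $X^1$ be the corresponding space with the extra weight $1+|j|$.

Let $\mathcal D_+$ and $\mathcal D_-$ be the solution operators of the forward and backward heat equations with zero initial and terminal value, respectively. On the mode $j\ne0$ they have norm at most $1/(aj^2)$. Hence $\partial_{x_1}\mathcal D_\pm:X\to X^1$ are bounded.

Write $\mathcal T_\Lambda$ for the iteration map. The functions $\mu=m[p]-1$ and $w=\mathcal T_\Lambda p$ satisfy

$$
\mu=\partial_{x_1}\mathcal D_+(p+p\mu),\qquad w=\partial_{x_1}\mathcal D_-\big(\tfrac12p^2-pw+\Lambda(\mu-\mu(T))\big).
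$$

By Neumann series, $\mathcal T_\Lambda(\eta P)=\eta\,\mathcal N(\eta,\Lambda,P)$, where $\mathcal N$ is analytic near $\eta=0$ with values in $X^1$.

Moreover $\mathcal N(0,\Lambda,P)=\Lambda\mathcal AP$, where $\mathcal A$ acts on each mode by $\mathcal A_jP_j=ij\xi z_j$, with

$$
\mu_j'+aj^2\mu_j=ij\xi P_j,\quad\mu_j(0)=0,\qquad -z_j'+aj^2z_j=\mu_j-\mu_j(T),\quad z_j(T)=0.\tag{5.3}
$$

Each $\mathcal A_j$ is compact. We have $\mathcal A_0=0$ and $\|\mathcal A_j\|\le2/(\varepsilon^2\xi^2j^2)$ for $j\ne0$. By (5.2),

$$
\sup_{|j|\ne1}|\sigma_0|\,\|\mathcal A_j\|<1.\tag{5.4}
$$

Define the linear functional $\mathcal MP_1=\mu_1(T)$. Eliminating $z_1$ from (5.3) shows that the system

$$
P_1=\sigma\mathcal A_1P_1,\qquad\mathcal MP_1=1\tag{5.5}
$$

is equivalent, for $\sigma\ne0$, to (5.1) together with $\mu(0)=0$. So (5.5) has a solution $(P_1^0,\sigma_0)$.

The derivative of (5.5) with respect to $(P_1,\sigma)$ at this solution is invertible. It is a compact perturbation of the identity, so we only need to check injectivity. Let $(\dot P_1,\dot\sigma)$ lie in its kernel, and let $\dot\mu$ be associated with $\dot P_1$ by (5.3). Then

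$$
\dot\mu''-(a^2+\sigma_0\xi^2)\dot\mu=\dot\sigma\xi^2(\mu_{\sigma_0}-1),\qquad\dot\mu(T)=\dot\mu'(T)=0 .
$$

Hence $\dot\mu=\dot\sigma\,\partial_\sigma\mu_\sigma|_{\sigma_0}$. Since $\dot\mu(0)=0$ and the zero $\sigma_0$ is simple, $\dot\sigma=0$. It follows that $\dot\mu=0$ and $\dot P_1=0$.

*Step 3: A translating orbit.* Let $S_\theta$ be the translation that multiplies the $j$th mode by $e^{ij\theta}$. The map $(\theta,w)\mapsto S_\theta w$ is $C^1$ from $\mathbb R\times X^1$ to $X$. Consider the $C^1$ system

$$
P=S_{-\theta}\,\mathcal N(\eta,\Lambda,P),\qquad\mathcal MP_1=1,
$$

for the unknowns $(P,\Lambda,\theta)\in X\times\mathbb R^2$. At $\eta=0$ it is solved by $P=2\operatorname{Re}(P_1^0e^{i\xi x_1})$, $\Lambda=|\sigma_0|$ and $\theta=-\arg\sigma_0$.

Its derivative at this point is block diagonal in the modes. On the modes $|j|\ne1$ it is invertible by (5.4). On the conjugate modes $j=\pm1$ it is invertible by Step 2, because $(\Lambda,\theta)\mapsto\sigma=\Lambda e^{-i\theta}$ is a local diffeomorphism. The implicit function theorem gives a solution for every small $\eta>0$.

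Take $q^{(0)}=\eta P$, which lies in $X^1\subset C^{1,0}(Q)$. Then $\mathcal T_\Lambda q^{(0)}=S_\theta q^{(0)}$. The iteration commutes with translations, so

$$
q^{(k)}=S_{k\theta}q^{(0)},\qquad b^{(k)}=S_{k\theta}b^{(0)} .
$$

The first mode of $b^{(0)}=-\Lambda m^{(0)}(T)$ equals $-\Lambda\eta+O(\eta^2)\ne0$. Also $e^{i\theta}\ne1$, because $\operatorname{Re}\sigma_0<0$. Thus the first mode of $b^{(k)}$ does not converge.

Finally, $\Lambda\to|\sigma_0|$ and $q^{(0)}\to0$ as $\eta\to0$. The bounds on $\Lambda$ follow from (5.2) and the choice of $n$, noting that $n=1$ when $\varepsilon T$ is large. ∎

The proof also shows that the linearized iteration $\Lambda\mathcal A$ has the eigenvalue $\Lambda/\sigma_0$. Its modulus is at least $C_0^{-1}\Lambda\min\{T/\varepsilon,\varepsilon^{-2}\}$. This matches the order of the upper bounds for terminal data in Theorem 4.2 and Corollary 4.4.

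## 6 Conclusion and discussions

For $\partial_tu(\cdot,T)$ data, convergence is governed by the product $\Lambda\min\{T,1\}$. A long horizon does not by itself prevent convergence, and monotonicity of $F$ does not by itself ensure it. For $u(\cdot,0)$ data, a condition of the same form gives a well-defined and convergent method on short and on long horizons.

Some questions remain open.

- For unbounded $F$, terminal data and a general initial policy, our threshold without a cutoff depends on $T$ through the regret.
- In case (a) of Theorem 4.1, the number of iterations before the linear rate sets in may depend on $T$ and $p^{(0)}$.
- For $u(\cdot,0)$ data, intermediate horizons with large data are not covered.
- We have not computed $\kappa_*$, so we do not claim that the particular experiments in [17] satisfy our hypotheses.

## Appendix A Parabolic estimates

We use the following classical facts for bounded measurable $q$.

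- For bounded $f$ and terminal value in $W^2_\infty$, the equation $\mathcal L_qz=f$ has a unique solution in $\mathcal W$. It satisfies the $W^{2,1}_r$ estimates [11, Chapter IV], and the comparison principle holds in $\mathcal W$. For a terminal value in $C^1$, Duhamel's formula gives a unique solution in $C^{1,0}(Q)$.
- The FP equation with a bounded initial value has a unique bounded weak solution. This solution is continuous for $t>0$, and it preserves sign and mass.
- The fundamental solution of the FP equation over one unit of time lies between two positive constants that depend only on $d,\varepsilon$ and a bound for $\|q\|$. This follows by periodizing Aronson's two-sided Gaussian bounds [1].

For some $\gamma>0$, the heat semigroup $G(s)=e^{s\varepsilon\Delta}$ on $\mathbb T^d$ satisfies

$$
\begin{gathered}
\|\nabla G(s)\phi\|\le Cs^{-1/2}e^{-\gamma s}\operatorname{osc}\phi,\qquad [\nabla G(s)\phi]_\alpha\le Cs^{-(1+\alpha)/2}e^{-\gamma s}\|\phi\|,\\
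\|\Delta G(s)\phi\|\le C\min\{s^{-1}e^{-\gamma s}\|\phi\|,\ s^{-1+\alpha/2}[\phi]_\alpha\},\qquad \|\nabla\Delta G(s)\phi\|\le Cs^{-3/2}\|\phi\|.
\end{gathered}\tag{A.1}
$$

**Lemma A.1.** *Let $\tau\|q\|\le R$. In (i) and (ii), the constants $C,\gamma>0$ depend only on $d,\varepsilon,R$. In (iii), the constants $c,C$ depend only on $d,\varepsilon$.*

*(i) If $\mathcal L_qz=f$, then*

$$
\|\nabla z(t)\|\le Ce^{-\gamma(T-t)}\|\nabla z(T)\|+C\int_t^T(s-t)^{-1/2}e^{-\gamma(s-t)}\|f(s)\|\,ds .
$$

*In particular, $\|\nabla z\|_\tau\le C\tau^2\|f\|$ if $z(T)=0$.*

*(ii) If $\partial_t\mu-\varepsilon\Delta\mu-\operatorname{div}(\mu q)=\operatorname{div}h$, then $\|\mu\|\le C(\|\mu(0)\|+\tau\|h\|)$.*

*(iii) If $\mathcal L_qz=f$, $z(T)=0$, $\sigma>0$ and $\sqrt\sigma\|q\|\le c$, then*

$$
\|\nabla z\|\le C\Big(\sigma^{-1/2}\sup_t\operatorname{osc}z(t)+\sqrt\sigma\|f\|\Big).
$$

**Proof.** On intervals of length at most $\tau^2$, use Duhamel's formula, (A.1) and the singular Gronwall inequality [8, Lemma 7.1.1]. They give (ii) on such intervals. For solutions of $\mathcal L_qz=0$ they give

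$$
\|\nabla z(t)\|\le C\min\{\|\nabla z(s)\|,\ (s-t)^{-1/2}\operatorname{osc}z(s)\},\qquad0<s-t\le\tau^2 .
$$

By superposition, this proves (i) and (ii) when $T\le1$.

If $T>1$, then $\|q\|\le R$. By the lower bound on the fundamental solution, each unit of time reduces the oscillation of a solution of $\mathcal L_qz=0$ by a fixed factor less than $1$. Combining this with the preceding estimate gives (i).

The same lower bound gives exponential decay in $L^1$ for homogeneous FP solutions of mean zero. The upper bound gives $\|\mu(t+1)\|\le C\|\mu(t)\|_{L^1}$ for all homogeneous solutions, and their $L^1$ norm does not increase. This controls the contribution of $\mu(0)$ in (ii).

Now split $h$ into pieces supported on unit time intervals. Each piece generates a solution of mean zero that is bounded by $C\|h\|$ and then decays exponentially. Summing proves (ii).

For (iii), apply Duhamel's formula on $[t,\min\{t+\sigma,T\}]$. It gives

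$$
\|\nabla z(t)\|\le C\sigma^{-1/2}\sup_s\operatorname{osc}z(s)+C\sqrt\sigma\big(\|f\|+\|q\|\|\nabla z\|\big).
$$

The last term is absorbed when $c$ is small. ∎

**Lemma A.2.** *Let $H$ be locally Lipschitz, $f\in L^\infty(Q)$ and $u_T\in W^2_\infty$. The problem $-\partial_tu-\varepsilon\Delta u+H(\nabla u)=f$, $u(T)=u_T$, has a unique solution in $\mathcal W$, and*

$$
\|\nabla u\|\le\|\nabla u_T\|+C(d,\varepsilon)\,\tau\operatorname{osc}f .
$$

**Proof.** We use the classical doubling of variables; see [16]. The bound does not involve $H$, so we may modify $H$ outside a large ball and assume it is globally Lipschitz. The linear theory then gives existence, uniqueness and stability. By approximation, we may take $f$ and $u_T$ smooth and $u\in C^{2,1}$.

Let $A>\operatorname{osc}f$ and $r=\min\{\sqrt{8\varepsilon T},\sqrt d\}$, and set

$$
\omega(s)=\|\nabla u_T\|s+\frac{A}{8\varepsilon}s(2r-s).
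$$

Suppose that $Z=u(x,t)-u(y,t)-\omega(|x-y|)$ has a positive maximum over $t\in[0,T]$ and $x,y\in\mathbb R^d$ with $|x-y|\le r$. At a maximum point, $t<T$ and $x\ne y$.

The case $|x-y|=r$ is impossible. If $r=\sqrt{8\varepsilon T}$, comparing $u$ with its translate gives $u(x,t)-u(y,t)\le\|\nabla u_T\|r+AT=\omega(r)$. If $r=\sqrt d$, a lattice translate of $y$ is closer to $x$ and gives a larger value of $Z$.

At the maximum we therefore have

$$
\nabla u(x,t)=\nabla u(y,t),\qquad\partial_tZ\le0,\qquad\Delta u(x,t)-\Delta u(y,t)\le4\omega''=-A/\varepsilon .
$$

For the last inequality, move $x$ and $y$ in opposite directions along $x-y$, and together in the orthogonal directions.

Subtracting the equations at $x$ and $y$ cancels $H$ and gives $f(x,t)-f(y,t)\ge A$, a contradiction. Hence $\|\nabla u\|\le\omega'(0)=\|\nabla u_T\|+Ar/(4\varepsilon)$. ∎

## Appendix B Policy iteration with a perturbed running cost

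Let $v$ solve (4.4) for some bounded $b_0$, and let $\tau\|H_p(\nabla v)\|\le R$. Given a bounded $p^{(0)}$ and bounded functions $f_k$, consider the iteration

$$
\mathcal L_{q^{(k)}}w^{(k)}=L(q^{(k)})+b_0+f_k,\quad w^{(k)}(T)=u_T,\qquad q^{(k)}=H_p(p^{(k)}),\quad p^{(k+1)}=\nabla w^{(k)} .
$$

Put $E_k=\|p^{(k)}-\nabla v\|_\tau$.

**Lemma B.1.** *Assume (A-iv).*

*(i) There are $\eta_0,C_1>0$, depending only on $d,\varepsilon,\Theta,R$, with the following property. If $0<\eta\le\eta_0$ and $\tau^2\|f_k\|\le\eta$ for all $k$, then $\limsup_kE_k\le2C_1\eta$.*

*(ii) If all $f_k$ vanish and $E_0+\|w^{(0)}-v\|\le\rho$ with $\rho>0$, then $E_k$ is bounded by a sequence that tends to zero and depends only on $d,\varepsilon,\Theta,R,\rho$.*

**Proof.** Assume $\eta\le1$, and take $\eta=0$ in case (ii). Let $e_k=w^{(k)}-v$ and $D_k=D(q^{(k)},\nabla v)$. Direct substitution gives

$$
\mathcal L_{q^{(k)}}e_k=D_k+f_k,\qquad \mathcal L_{q^{(k+1)}}e_k=D_{k+1}+f_k+D(q^{(k)},\nabla w^{(k)})\ge D_{k+1}+f_k.\tag{B.1}
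$$

By (4.1), $0\le D_{k+1}\le\frac\Theta2|\nabla e_k|^2$. Let $E_k(t_0)$ be defined like $E_k$, with the supremum taken over $t\ge t_0$.

*Step 1: Values on a time interval.* Fix $I=[t_0,t_1]$. Suppose that, from some index on, there are constants $c_k$ with $\|e_k(t_1)-c_k\|\le\omega$. Put

$$
a=\eta/\tau^2,\qquad \xi=\omega+a(t_1-t_0),\qquad N_k=\xi+\sup_{\mathbb T^d\times I}|e_k-c_k|,\qquad\nu=2\varepsilon/\Theta .
$$

We claim that

$$
N_{k+1}\le\Psi(N_k)+2\xi,\qquad\Psi(N):=N-\nu(1-e^{-N/\nu}).\tag{B.2}
$$

Let $y=e_k-c_k+\omega+a(t_1-t)$. By (B.1), $\mathcal L_{q^{(k+1)}}y\ge D_{k+1}\ge0$. Since $y(t_1)\ge0$, we have $0\le y\le N_k$ on $\mathbb T^d\times I$.

As is usual for quadratic gradient terms, we make an exponential change of unknown. Let

$$
\Phi(s)=s-\nu e^{-N_k/\nu}(e^{s/\nu}-1).
$$

On $[0,N_k]$ we have $\Phi\ge0$, $\Phi'\ge0$, $\Phi''\le0$ and $\Phi'-\nu\Phi''=1$. Therefore

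$$
\mathcal L_{q^{(k+1)}}\Phi(y)=\Phi'(y)\,\mathcal L_{q^{(k+1)}}y-\varepsilon\Phi''(y)|\nabla e_k|^2\ge\big(\Phi'(y)-\nu\Phi''(y)\big)D_{k+1}=D_{k+1}.
$$

Comparison with the equation for $e_{k+1}$ gives

$$
-\xi\le e_{k+1}-c_{k+1}\le\Phi(y)+\xi\le\Phi(N_k)+\xi .
$$

Since $\Phi(N_k)=\Psi(N_k)$, this proves (B.2).

If $\xi\le\nu/4$, the increasing map $\Psi+2\xi$ has the single fixed point $-\nu\log(1-2\xi/\nu)\le4\xi$. All its orbits in $[0,\infty)$ converge monotonically to this point. Hence

$$
\limsup_k\ \sup_{t\in I}\operatorname{osc}e_k(t)\le6\xi.\tag{B.3}
$$

*Step 2: From values to gradients.* Suppose that $\operatorname{osc}e_k(t)\le O$ for all $t\ge t_0$, where $O>0$. On $[t_0,T]$ we have

$$
\tau\|q^{(k)}\|\le R+\Theta E_k(t_0),\qquad\tau^2\|D_k+f_k\|\le\tfrac\Theta2E_k(t_0)^2+\eta .
$$

Apply Lemma A.1(iii) on this interval with $\sqrt\sigma=c\tau\min\{\sqrt O,1\}/(1+E_k(t_0))$, for a small constant $c$. We obtain

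$$
E_{k+1}(t_0)\le C_2(O+\sqrt O)\big(1+E_k(t_0)\big).\tag{B.4}
$$

When the error is already bounded, Lemma A.1(i) gives a second estimate:

$$
E_{k+1}(t_0)\le C_1\big(E_k(t_0)^2+\eta\big)\qquad\text{if }E_k(t_0)\le1.\tag{B.5}
$$

The constants $C_1\ge1$ and $C_2$ do not depend on $t_0$ or $T$.

*Step 3: Proof of (ii).* Use (B.2) on $[0,T]$ with $c_k=\omega=\xi=0$. It gives $\|e_k\|\le\Psi^{\circ k}(\rho)$, which tends to zero. Then (B.4) gives $E_{k+1}\le\alpha_k(1+E_k)$ for a sequence $\alpha_k\to0$ that depends only on the stated quantities. This proves (ii).

*Step 4: Proof of (i).* We prove the statement

$$
\limsup_kE_k(t_1)\le2C_1\eta\tag{B.6}
$$

by backward induction over unit time intervals. It holds for $t_1=T$, because $e_k(T)=0$. Suppose it holds for $t_1=T-j>0$, with $j\ge0$ an integer. Let $t_0=\max\{t_1-1,0\}$, so that $t_1-t_0\le\tau^2$.

For large $k$ and all $t\ge t_1$ we have

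$$
\operatorname{osc}e_k(t)\le\omega:=3\sqrt d\,C_1\eta .
$$

This is trivial if $j=0$. If $j\ge1$, then $\tau=1$ and it follows from (B.6).

Step 1 therefore applies on $[t_0,t_1]$ with $\xi\le\omega+\eta$. By (B.3), if $\eta_0$ is small, then $\operatorname{osc}e_k(t)\le O:=7(\omega+\eta)$ for large $k$ and all $t\ge t_0$.

Decrease $\eta_0$ so that $C_2(O+\sqrt O)\le1/(4C_1)$. Then (B.4) gives

$$
\bar E:=\limsup_kE_k(t_0)\le1/(3C_1).
$$

Now (B.5) applies and gives $\bar E\le\bar E/3+C_1\eta$. Hence $\bar E\le2C_1\eta$.

This is (B.6) at $t_0$, with the same constant. The restrictions on $\eta_0$ do not depend on $j$, so the induction reaches $t_0=0$. ∎

## Appendix C The linear inverse source problem

Given bounded $q$ and $f$, and $\psi\in C^1(\mathbb T^d)$, we seek $z\in C^{1,0}(Q)$ and a time-independent distribution $\beta$ such that

$$
\mathcal L_qz=\beta+f,\qquad z(0)=\psi,\qquad z(T)=0.\tag{C.1}
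$$

The equation is understood in the sense of distributions. The use of the Fredholm alternative for problems of this type is classical; see [9].

**Lemma C.1.** *For $q=0$, $\psi=0$ and $f=h\in L^\infty(Q)$, problem (C.1) has exactly one solution. The map $\mathcal S:h\mapsto\nabla z$ is compact from $L^\infty(Q)$ to $C(Q;\mathbb R^d)$. It satisfies $\|\mathcal Sh\|\le C\tau\|h\|$ and $[\mathcal Sh]_\alpha\le C\|h\|$. If $[h]_\alpha<\infty$, then*

$$
\|\beta\|\le C\big(\sigma^{\alpha/2}[h]_\alpha+\log(e/\sigma)\|h\|\big),\qquad0<\sigma\le1.\tag{C.2}
$$

*The constants depend only on $d$, $\varepsilon$ and, where it appears, $\alpha$.*

**Proof.** If $h=0$, each Fourier coefficient satisfies

$$
0=\hat z_j(0)=\hat\beta_j\int_0^Te^{-4\pi^2\varepsilon|j|^2s}\,ds .
$$

This proves uniqueness.

For existence, extend $h$ periodically in time. Let $\langle h\rangle(t)$ be its spatial mean and $\bar h$ its mean over $Q$. The function

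$$
\zeta(t)=\int_0^\infty G(s)\big(h-\langle h\rangle\big)(t+s)\,ds
$$

is $T$-periodic and solves $\mathcal L_0\zeta=h-\langle h\rangle$. The solution of (C.1) is therefore

$$
z(t)=\zeta(t)-\zeta(0)+\int_0^t\big(\bar h-\langle h\rangle(s)\big)\,ds,\qquad\beta=\varepsilon\Delta\zeta(0)-\bar h .
$$

By (A.1), $\|\nabla\zeta\|$ and $[\nabla\zeta]_\alpha$ are at most $C\|h\|$. Also by (A.1), the operator $\nabla G(s+r)-\nabla G(s)$ has norm at most $C\min\{s^{-1/2},rs^{-3/2}\}$ on $L^\infty$. Integrating in $s$ gives

$$
\|\nabla\zeta(t+r)-\nabla\zeta(t)\|\le C\sqrt r\,\|h\| .
$$

These bounds give the estimates for $\mathcal S$, and compactness follows from the Arzelà–Ascoli theorem. For (C.2), split the integral for $\Delta\zeta(0)$ at $s=\sigma$, and use the two bounds for $\Delta G(s)$ in (A.1). ∎

**Lemma C.2.**

*(i) There are $c_0,C>0$, depending only on $d,\varepsilon$, such that the following holds. If $\tau\|q\|\le c_0$ and $\psi=0$, then (C.1) has exactly one solution, and $\|\nabla z\|\le C\tau\|f\|$.*

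*(ii) For each $R$ there are $S\ge1$ and $\delta_1,C>0$, depending only on $d,\varepsilon,R$, such that the following holds. Let $T\ge S$, let $\bar q$ be independent of time, and suppose that*

$$
\|q\|,\|\bar q\|\le R,\qquad|q-\bar q|\le\delta_1\ \text{ on }\mathbb T^d\times[0,S].
$$

*Then (C.1) has exactly one solution, and $\|\nabla z\|\le C(\|f\|+\|\nabla\psi\|)$.*

**Proof.** For $\psi=0$, put $h=f-q\cdot\nabla z$. By Lemma C.1, problem (C.1) is equivalent to

$$
h+q\cdot\mathcal Sh=f\quad\text{in }L^\infty(Q).\tag{C.3}
$$

A Neumann series proves (i).

For (ii), let $\phi\in C^1(\mathbb T^d)$, and let $y_\phi$ solve

$$
\mathcal L_qy_\phi=f-(q-\bar q)\cdot\nabla\phi,\qquad y_\phi(T)=-\phi .
$$

By Lemma A.1(i),

$$
\|\nabla(y_\phi-y_{\phi'})(0)\|\le C\big(e^{-\gamma T}+\delta_1+Re^{-\gamma S}\big)\|\nabla(\phi-\phi')\| .
$$

Choose $S$ and $\delta_1$ so that the factor on the right is at most $\frac12$. Then $\phi\mapsto\psi-y_\phi(0)$ is a contraction of $C^1(\mathbb T^d)/\mathbb R$.

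A representative $\phi$ of its fixed point satisfies $\|\nabla\phi\|\le C(\|f\|+\|\nabla\psi\|)$. It also satisfies $\phi+y_\phi(0)+\lambda T=\psi$ for some constant $\lambda$. The pair

$$
z=\phi+y_\phi+\lambda(T-t),\qquad\beta=-\varepsilon\Delta\phi+\bar q\cdot\nabla\phi+\lambda
$$

solves (C.1), and Lemma A.1(i) gives the stated bound.

In particular, (C.3) is solvable for every $f$. The operator $h\mapsto q\cdot\mathcal Sh$ is compact, so the Fredholm alternative gives uniqueness. ∎
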